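\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,tcolorbox,xspace,mathtools,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}
  {\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}
  {\end{proof}}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\Sums}{\mathsf{Sums}}
\newcommand{\Zon}{\mathsf{Zon}}
\newcommand{\val}{\mathsf{sum}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\SSP}{\textsc{Subset Sum in Polytope}\xspace}
\newcommand{\SubsetSum}{\textsc{Subset Sum}\xspace}
\newcommand{\BinPacking}{\textsc{Bin Packing}\xspace}

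\title{Detecting Subset Sums of Integer Points in Polytopes\\
is Polynomial in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\PP\subseteq\RR^d$ be a bounded polytope. By a theorem of Goemans and
Rothvoss, for fixed $d$ one can test in polynomial time whether a vector is a sum
of integer points of $\PP$, provided that points may be repeated at will. We ask
what happens when the summands must be \emph{distinct}. Solutions may then have
exponentially large support, and the exchange and rounding arguments behind the
known algorithms are no longer valid.

We show that the problem remains polynomial-time solvable in every fixed
dimension, as does the variant with a bound on the multiplicities given in binary.
The algorithm runs in time $2^{2^{\Oh(d\log d)}}\cdot L^{\Oh(d\log d)}$ on inputs
of length $L$. It rests on a structure theorem: for a modulus $M$ polynomial
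in~$d$, the linear relaxation becomes exact once we add $d+1$ integrality
constraints for each residue class modulo $M$. Assuming the ETH, doubly-exponential
dependence on $d$ is unavoidable. Moreover, the problem is fixed-parameter
tractable in $d$ if and only if counting integer points in polytopes is.
\end{abstract}

\section{Introduction}

Suppose we are given a bounded polytope $\PP\subseteq\RR^d$ and a second polytope
$\QQ\subseteq\RR^d$, and we want to reach $\QQ$ by adding up integer points of
$\PP$. If every point may be used any number of times, this is \textsc{Cone and
Polytope Intersection}, the problem underlying high-multiplicity \BinPacking.
Goemans and Rothvoss~\cite{GR20} solved it in polynomial time for every fixed $d$;
see also~\cite{JK20}. Koana and Kumabe~\cite{KK26} recently proved that \BinPacking
is fixed-parameter tractable in the number of item sizes. Building on their method,
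Jansen, Ohnesorge, and Schumacher~\cite{JOS26} solved the general problem in time
$2^{2^{\Oh(d)}}\cdot\enc(\PP,\QQ)^{\Oh(1)}$, where $\enc(\cdot)$ is the encoding
length. This matches the lower bound of Kowalik, Lassota, Majewski, Pilipczuk, and
Soko\l{}owski~\cite{KLMPS24} under the Exponential-Time Hypothesis (ETH).

The reduction of~\cite{KLMPS24} hides $n$ arbitrary numbers among the integer
points of a polytope of dimension $\Oh(\log n)$. Since integer cones allow
repetitions, it has to pass from \SubsetSum to \textsc{Subset Sum with
Multiplicities} first. Skipping this step leads to a different problem, which we
call \SSP: is there a \emph{set} $T\subseteq\PP\cap\ZZ^d$ whose sum lies in $\QQ$?
This is an instance of multidimensional \SubsetSum with exponentially many items,
and a solution may have to use exponentially many of them. To our knowledge its
complexity has not been studied. We prove that it is polynomial in every fixed
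dimension.

\begin{theorem}\label{thm:main}
\SSP can be solved deterministically in time
\[
2^{2^{\Oh(d\log d)}}\cdot\enc(\PP,\QQ)^{\Oh(d\log d)}.
\]
Given an oracle that counts the integer points of bounded polytopes of dimension at
most $d+1$, it can be solved in time
$2^{2^{\Oh(d\log d)}}\cdot\enc(\PP,\QQ)^{\Oh(1)}$.
\end{theorem}

Applying Theorem~\ref{thm:main} to $\PP\times[1,u]$ and $\QQ\times\RR$ solves the
problem in which each point may be used at most $u$ times, with $u$ given in binary.
Thus the polynomiality theorem of Goemans and Rothvoss extends to bounded
multiplicities. For instance, for a fixed number of item sizes, one can find in
polynomial time the least number of bins in a packing that uses no configuration
more than $u$ times. Although a solution $T$ may be too large to print, the
algorithm also gives a membership test for one (Section~\ref{sec:algorithm}).

The next theorem accounts for both factors in the running time.

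\begin{theorem}\label{thm:lower}
The following hold for \SSP even if $\QQ$ is a single integer point.
\begin{enumerate}
\item[(a)] Unless the ETH fails, the problem cannot be solved in time
$\enc(\PP,\QQ)^{2^{o(d)}}$.
\item[(b)] Counting the integer points of a bounded polytope in $\RR^d$ reduces in
polynomial time to polynomially many instances of the problem in dimension $d+2$.
\end{enumerate}
\end{theorem}

In particular, \SSP is fixed-parameter tractable in $d$ exactly when counting
integer points is. We do not close the gap between $2^{2^{\Oh(d\log d)}}$ and the
bound in~(a).

Let us explain the proof of Theorem~\ref{thm:main} and what it takes from earlier
work. The algorithms of~\cite{GR20,JK20,JOS26} use the bound of $2^d$ on the support
of a solution, due to Eisenbrand and Shmonin~\cite{ES06}. It is obtained by
replacing two points with two copies of their midpoint, and it has no counterpart
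for sets. We start instead from the idea of Koana and Kumabe~\cite{KK26}: split the
points into residue classes, allow fractional coefficients, and impose integrality
only on the total of each class. They round such a solution class by class, using
other integer points in the convex hull of the class. In our setting this fails,
because those points may coincide or be in use already. Our main contribution is
that, for a suitable modulus, a relaxation of this kind is exact nonetheless
(Theorem~\ref{thm:structure}).

The rounding is global and has two parts. First, we show that if an integer vector
is a fractional subset sum but not a genuine one, then there is a slab of small
lattice width outside of which all coefficients are essentially forced
(Section~\ref{sec:slab}). Second, we cut the point set into lattice hyperplanes in
the flat direction of this slab, as in Lenstra's algorithm~\cite{Len83}, and use the
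residue constraints to split the fractional solution among these hyperplanes
(Section~\ref{sec:structure}). We then recurse on the dimension.

Two further lines of work are close to ours. Motivated in part by the corner cuts of
Onn and Sturmfels~\cite{OS99}, Lemmens~\cite{Lem18} asked whether the sums of $k$
distinct integer points of a lattice polytope are the integer points of a convex
set. He showed that this holds for polygons, apart from explicit exceptions, and
fails in dimension three. Theorem~\ref{thm:structure} gives a replacement that holds
in all dimensions: these sums are a linear image of the integer points of a polytope
of dimension $d^{\Oh(d)}$. Chen, Hu, Mao, and Zhang~\cite{CHMZ26} showed that the
subset sums of a dense, spread, and nondegenerate set of vectors fill its zonotope
away from the boundary. Their algorithm takes an explicit list of vectors. Our point
set is implicit and may be degenerate, and the main difficulty lies in targets close
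to the boundary.

\section{Preliminaries}\label{sec:prelims}

We write $[n]_0\coloneqq\{0,\ldots,n-1\}$, $a^+\coloneqq\max(a,0)$, and
$a^-\coloneqq\max(-a,0)$. In asymptotic bounds we assume $d\ge2$.

\subparagraph*{Polytopes.}
A polytope is given by a system of linear inequalities with integer coefficients.
As in~\cite{KLMPS24}, it may be unbounded unless stated otherwise.

\begin{tcolorbox}
\SSP

\smallskip
\textbf{Input:} A bounded polytope $\PP\subseteq\RR^d$ and a polytope
$\QQ\subseteq\RR^d$.

\smallskip
\textbf{Question:} Is there a set $T\subseteq\PP\cap\ZZ^d$ with
$\sum_{x\in T}x\in\QQ$?
\end{tcolorbox}

\subparagraph*{Subset sums and zonotopes.}
A finite set $S\subseteq\ZZ^d$ is \emph{lattice-convex} if $\conv(S)\cap\ZZ^d=S$.
For $x\in\RR^d$, let $\hat x\coloneqq(x,1)\in\RR^{d+1}$. The last coordinate of
$v\in\RR^{d+1}$ is its \emph{degree}, $\deg v$. For $\lambda\in\RR^S$, put
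$\val(\lambda)\coloneqq\sum_{x\in S}\lambda_x\hat x$, and define
\[
\Sums(S)\coloneqq\{\val(\lambda)\mid\lambda\in\{0,1\}^S\},\qquad
\Zon(S)\coloneqq\{\val(\lambda)\mid\lambda\in[0,1]^S\}.
\]
Both sets are invariant under \emph{complementation}, which replaces $\lambda$ by
$\mathbf 1-\lambda$. For $v\in\Zon(S)$, a vertex of the polytope
$\{\lambda\in[0,1]^S\mid\val(\lambda)=v\}$ has at most $d+1$ fractional coordinates.

\subparagraph*{Cheap functions and slabs.}
We identify an affine function $c$ on $\RR^d$ with the linear function on
$\RR^{d+1}$ satisfying $c(\hat x)=c(x)$. For $v=\val(\lambda)$ with
$\lambda\in[0,1]^S$, let
\begin{equation}\label{eq:slack}
\delta_v(c)\coloneqq c(v)+\sum_{x\in S}c(x)^-
=\sum_{x\in S}\bigl(\lambda_x\,c(x)^++(1-\lambda_x)\,c(x)^-\bigr).
\end{equation}
This is the amount by which $c(v)$ exceeds the minimum of $c$ on $\Zon(S)$. It is a
nonnegative, convex, and positively homogeneous function of $c$. We call $c$
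\emph{cheap} for $v$ if $\delta_v(c)\le1$. By separation, for every
$u\in\RR^{d+1}$,
\begin{equation}\label{eq:polar}
v-u\in\Zon(S)\quad\Longleftrightarrow\quad c(u)\le1\text{ for all cheap }c.
\end{equation}
With $K\coloneqq\conv(S)$, the \emph{slab} of $c$ is
$B_c\coloneqq\{x\in K\mid |c(x)|\le1\}$.

\begin{lemma}\label{lem:basic}
Let $v\in\Zon(S)$ with $2\le\deg v\le|S|-2$.
\begin{enumerate}
\item[(i)] There are $y^+,y^-\in K$ with $c(y^+)\le\frac12$ and $c(y^-)\ge-\frac12$
for all cheap $c$.
\item[(ii)] For each cheap $c$ there is $y\in K$ with $|c(y)|\le\frac12$. For every
such $y$ and every $x\in K$, the point $y+\frac{x-y}{2\max(1,|c(x)|)}$ lies in
$B_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y^+$ and $y^-$ be the barycenters of $S$ with weights $\lambda$ and
$\mathbf 1-\lambda$, respectively. Both total weights are at least $2$, so (i)
follows from~\eqref{eq:slack}. The segment between $y^+$ and $y^-$ then contains a
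point with $|c|\le\frac12$. The last assertion follows from the triangle inequality.
\end{proof}

\subparagraph*{Geometry of numbers.}
The \emph{lattice width} of a convex body $B\subseteq\RR^d$ is the minimum of
$\max_Bw-\min_Bw$ over nonzero linear functions $w$ with integer coefficients.
John's theorem gives an inner product for which $B$ lies between concentric balls of
radii $1$ and $d$. Together with Banaszczyk's transference theorem~\cite{Ban93}, it
yields the \emph{flatness theorem}: a convex body of lattice width greater than
$d^2$ contains an integer point.

\subparagraph*{Algorithmic tools.}
We use three known results.
\begin{enumerate}
\item[(A1)] The integer points of a bounded polytope in $\RR^d$ of encoding length
$L$ can be counted in time
$2^{d^{\Oh(1)}}\cdot L^{\Oh(d\log d)}$~\cite{Bar94,BP99}.
\item[(A2)] For a bounded polytope with a known bound on the encoding length of its
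vertices, strong separation reduces in polynomial time to exact linear
optimization~\cite[Theorem~6.4.9]{GLS88}.
\item[(A3)] Suppose a bounded polytope in $\RR^D$ is given by a strong separation
oracle, and can be described by inequalities of encoding length at most $\varphi$
each. Then one can decide whether it contains an integer point in oracle time
$2^{D^{\Oh(1)}}\cdot\varphi^{\Oh(1)}$; see~\cite{Len83},
\cite[Section~6.7]{GLS88}, and~\cite{Dad12}.
\end{enumerate}

\section{Finding a flat slab}\label{sec:slab}

Put $W\coloneqq10^{12}d^{10}$; we make no attempt to optimize constants. This
section proves the following lemma.

\begin{lemma}\label{lem:slab}
Let $S\subseteq\ZZ^d$ be lattice-convex, let $K=\conv(S)$, and let
$v\in\Zon(S)\cap\ZZ^{d+1}$ with $v\notin\Sums(S)$. Then $2\le\deg v\le|S|-2$.
Moreover, there are a cheap function $c$ and a linear function $w$ with integer
coefficients, nonconstant on $K$, such that $\max_{B_c}w-\min_{B_c}w\le W$.
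\end{lemma}

Write $v=(q,k)$. If $k=0$ then $v=0$, and if $k=1$ then $q\in K\cap\ZZ^d=S$. In both
cases $v\in\Sums(S)$. By complementation we also exclude $k\ge|S|-1$. Hence
$2\le k\le|S|-2$.

We may assume that $K$ is full-dimensional. Indeed, the integer points of its affine
hull can be identified with $\ZZ^{d'}$ for some $1\le d'\le d$. Under this
identification, every integer linear function on $\ZZ^{d'}$ extends to $\ZZ^d$ up to
an additive constant, and $W$ increases with $d$. By Lemma~\ref{lem:basic}(ii),
slabs of cheap functions are then convex bodies.

Suppose for contradiction that \emph{all these slabs have lattice width greater
than~$W$}. We will show that $v\in\Sums(S)$. The plan is to set one summand aside,
round the rest of the solution with a very small error, and cancel the error by
moving the reserved summand. We first find a slab that controls all cheap functions
at once.

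\begin{claim}\label{cl:dominant}
There is a cheap function $c_*$ such that every cheap $c$ satisfies $|c|\le12d$ on
$B\coloneqq B_{c_*}$.
\end{claim}

\begin{claimproof}
The cheap functions form a closed convex neighborhood of $0$. This set is bounded.
Otherwise, for some $c\ne0$, all $tc$ with $t>0$ would be cheap. Every translate of
$B_{tc}$ would contain an integer point by the flatness theorem, so $B_{tc}$ would
have volume at least $1$. But this volume tends to $0$ as $t\to\infty$.

Choose cheap $c_0,\ldots,c_d$ maximizing the absolute value of their determinant, as
in the construction of an Auerbach basis. By Cramer's rule, every cheap $c$ is a
combination of them with coefficients in $[-1,1]$. Thus $|c|\le\psi$, where
$\psi\coloneqq\sum_i|c_i|$. Let $c_*\coloneqq\frac1{d+1}\sum_ic_i$, which is cheap by
convexity.

Take $\lambda\in[0,1]^S$ with $\val(\lambda)=v$. For $x\in S$,
equation~\eqref{eq:slack} gives
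\[
\min\Bigl(\sum_ic_i(x)^+,\ \sum_ic_i(x)^-\Bigr)
\le\lambda_x\sum_ic_i(x)^++(1-\lambda_x)\sum_ic_i(x)^-\le d+1.
\]
The value $\psi(x)$ equals $(d+1)|c_*(x)|$ plus twice this minimum. Hence
$\psi\le3(d+1)$ on $S\cap B$. Let $x_0$ maximize $\psi$ on $B$. The body
$\frac34x_0+\frac14B\subseteq B$ contains an integer point $x$ by the flatness
theorem, and $\psi(x)\ge\frac34\psi(x_0)-\frac14\psi(x_0)$. So
$\psi(x_0)\le6(d+1)\le12d$.
\end{claimproof}

For the rest of this section, balls and the norm $\|\cdot\|$ refer to an inner
product for which $B$ contains a ball $U$ of radius $1$ and lies in a ball of
radius~$d$. Put
\[
\alpha\coloneqq\frac1{100d},\qquad\gamma\coloneqq\frac1{10^5d^3},\qquad
\rho\coloneqq\frac{d^3}{W}=\frac{\gamma^2}{100d}.
\]
A ball of radius $\rho$ has lattice width greater than $d^2$, so it contains an
integer point. Consequently, a ball of radius $2m\rho$ contains at least $m$ integer
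points. Integer points of $K$ belong to $S$.

\begin{claim}\label{cl:center}
There is $y\in B$ with $|c(y)|\le\frac12$ for all cheap $c$.
\end{claim}

\begin{claimproof}
Let $X^+$ be the set of points of $B$ at which all cheap functions are at most
$\frac12$, and $X^-$ the set of those at which all are at least $-\frac12$. These
sets are closed.

They cover $B$. Otherwise $c(x)>\frac12$ and $c'(x)<-\frac12$ for some $x\in B$ and
cheap $c,c'$. By Claim~\ref{cl:dominant}, we have $c\ge\frac14$ and
$c'\le-\frac14$ on the ball $(1-2\alpha)x+2\alpha U\subseteq B$. This ball contains
at least $9$ points of $S$. By~\eqref{eq:slack}, each of them contributes at least
$\frac14$ to $\delta_v(c)+\delta_v(c')\le2$, which is impossible.

They are also nonempty. Take $y^+$ from Lemma~\ref{lem:basic}(i). If
$c_*(y^+)\ge-1$, then $y^+\in X^+$. Otherwise, by Lemma~\ref{lem:basic}(ii) and
convexity, $K$ contains a point with $c_*=-1$. This point lies in $B$ but not in
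$X^-$, so it lies in $X^+$. The argument for $X^-$ is symmetric. Since $B$ is
connected, $X^+$ and $X^-$ intersect.
\end{claimproof}

As $B$ has diameter at most $2d$, Lemma~\ref{lem:basic}(ii) gives
\begin{equation}\label{eq:growth}
\|x-y\|\le4d\cdot\max(1,|c_*(x)|)\qquad\text{for all }x\in K.
\end{equation}

Next we reserve a summand at a real point $o$, with a sign $\sigma$. If $\sigma=1$,
we will eventually add a point near $o$, and if $\sigma=-1$, we will remove one. The
following claim ensures that the neighborhood of $o$ is entirely unused in the first
case and entirely used in the second.

\begin{claim}\label{cl:reserve}
There are $\sigma\in\{-1,1\}$, $o\in B$, $\lambda\in[0,1]^S$, and a function of the
form $g(x)=\|x-a\|^2-s$ such that:
\begin{enumerate}
\item[(i)] $\val(\lambda)=v-\sigma\hat o$, and $\lambda$ has at most $d+1$
fractional coordinates;
\item[(ii)] $\lambda_x=1$ whenever $g(x)<0$, and $\lambda_x=0$ whenever $g(x)>0$;
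\item[(iii)] the ball of radius $\alpha/8$ around $o$ lies in $B$, and $\sigma g>0$
on it.
\end{enumerate}
\end{claim}

\begin{claimproof}
The ball $(1-2\alpha)y+2\alpha U$ lies in $B$. By Claims~\ref{cl:dominant}
and~\ref{cl:center}, every cheap $c$ satisfies $|c|\le1$ on it. Let $E$ be the
concentric ball of radius $\alpha$. By~\eqref{eq:polar}, we have
$v\pm\hat o\in\Zon(S)$ for all $o\in E$.

For $u\in\Zon(S)$, define
\[
V(u)\coloneqq\min\Bigl\{\sum_{x\in S}\lambda_x\|x\|^2\Bigm|
\lambda\in[0,1]^S,\ \val(\lambda)=u\Bigr\}.
\]
This is the value of a linear program, so it is continuous on $\Zon(S)$. Choose
$\sigma\in\{-1,1\}$ and $o\in E$ that \emph{maximize}
$V(v-\sigma\hat o)+\sigma\|o\|^2$, and put $u_0\coloneqq v-\sigma\hat o$. Let
$\lambda$ be an optimal vertex of the program defining $V(u_0)$. This gives~(i).

An optimal dual solution is a linear function $\ell$ on $\RR^{d+1}$ with
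$V(u)\ge V(u_0)+\ell(u-u_0)$ for all $u\in\Zon(S)$. Put
$g(x)\coloneqq\|x\|^2-\ell(\hat x)$. Then (ii) is complementary slackness.

For any $\sigma'\in\{-1,1\}$ and $o'\in E$, the choice of $\sigma$ and $o$ gives
\[
V(u_0)+\sigma\|o\|^2\ge V(v-\sigma'\hat o')+\sigma'\|o'\|^2
\ge V(u_0)+\ell(\sigma\hat o-\sigma'\hat o')+\sigma'\|o'\|^2.
\]
That is, $\sigma g(o)\ge\sigma'g(o')$, and therefore $\sigma g(o)=\max_E|g|$. Let
$\Delta$ be the distance from $a$ to the center of $E$. Then
\[
\max_Eg-\min_Eg=(\Delta+\alpha)^2-\bigl((\Delta-\alpha)^+\bigr)^2
\ge\alpha(\Delta+\alpha),
\]
so $\sigma g(o)\ge\frac12\alpha(\Delta+\alpha)$. On the other hand, if
$\|x-o\|\le\alpha/8$, then
\[
|g(x)-g(o)|\le\tfrac\alpha8\bigl(2(\Delta+\alpha)+\tfrac\alpha8\bigr)
\le\tfrac38\alpha(\Delta+\alpha).
\]
This proves~(iii).
\end{claimproof}

Since $o\in B$, equation~\eqref{eq:slack} applied to $v-\sigma\hat o$ yields
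\begin{equation}\label{eq:two}
\sum_{x\in S}\bigl(\lambda_xc_*(x)^++(1-\lambda_x)c_*(x)^-\bigr)
=\delta_v(c_*)-\sigma c_*(o)\le2.
\end{equation}
Let $T_0\coloneqq\{x\mid\lambda_x=1\}$ and $F\coloneqq\{x\mid0<\lambda_x<1\}$. Note
that $g=0$ on $F$. If $F=\emptyset$, then $o$ is an integer point, and adding it to
$T_0$ (if $\sigma=1$) or removing it (if $\sigma=-1$) shows that $v\in\Sums(S)$. So
assume $F\ne\emptyset$.

The numbers $\kappa\coloneqq\sum_{f\in F}\lambda_f$ and
$\kappa'\coloneqq|F|-\kappa$ are integers between $1$ and $d$. Let $z$ and $z'$ be
the barycenters of $F$ with weights $\lambda_f$ and $1-\lambda_f$, respectively. Then
\begin{equation}\label{eq:twoways}
v-\sigma\hat o=\sum_{x\in T_0}\hat x+\kappa\hat z
=\sum_{x\in T_0\cup F}\hat x-\kappa'\hat z'.
\end{equation}
By~\eqref{eq:two}, we have $c_*(z)\le2$ and $c_*(z')\ge-2$. We now show that there
are many used points near $z'$ or many unused points near $z$.

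\begin{claim}\label{cl:room}
There is a ball $\Gamma\subseteq K$ of radius at least $\gamma^2$ for which one of
the following holds:
\begin{enumerate}
\item[(a)] $g<0$ on $\Gamma$, and all points of $\Gamma$ are within distance
$120d\gamma$ of $z'$;
\item[(b)] $g>0$ on $\Gamma$, and all points of $\Gamma$ are within distance
$120d\gamma$ of $z$.
\end{enumerate}
\end{claim}

\begin{claimproof}
Let $B'\coloneqq\{x\in K\mid|c_*(x)|\le7\}$. Assume first that $B'$ contains a ball
$\Gamma_0$ of radius $\gamma$ on which $g<0$. For $f\in F$, convexity gives $g<0$ on
the ball $\frac12(f+\Gamma_0)\subseteq K$. This ball contains some $x\in S$. Then
$\lambda_x=1$, so $c_*(x)\le2$ by~\eqref{eq:two}, and hence $c_*(f)\le11$. Thus
$|c_*(z')|\le11$. By~\eqref{eq:growth}, all points of $\Gamma_0$ are within distance
$44d+28d$ of $z'$. As $g(z')\le0$, the ball
$\Gamma\coloneqq(1-\gamma)z'+\gamma\Gamma_0$ satisfies~(a).

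Now assume that there is no such $\Gamma_0$. Then every ball of radius $4\gamma$ in
$B'$ contains a ball of radius $\gamma$ on which $g>0$. To see this, pick a point
with $g\ge0$ in the concentric ball of radius $\gamma$, move it by $2\gamma$
directly away from $a$, and use the result as the center.

It follows that $c_*>-7$ on $K$. Otherwise some $x\in K$ has $c_*(x)=-7$, and
$-4\le c_*\le-3$ on the ball $\frac12(x+U)\subseteq B'$. This ball contains a point
of $S$ with $g>0$, which contributes at least $3$ to~\eqref{eq:two}, a contradiction.

Hence $z\in B'$. By~\eqref{eq:growth}, all points of $U$ are within distance
$28d+2d$ of $z$. The ball $(1-4\gamma)z+4\gamma U\subseteq B'$ therefore contains a
ball satisfying~(b).
\end{claimproof}

We can now finish the proof. Let $m\coloneqq\kappa'$ in case~(a) and
$m\coloneqq\kappa$ in case~(b). The ball $\Gamma$ contains at least $2d$ points of
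$S$; pick distinct $t_1,\ldots,t_m$ among them. Let $T$ be $T_0\cup F$ with these
points removed in case~(a), and $T_0$ with these points added in case~(b).
By~\eqref{eq:twoways}, we have $|T|=k-\sigma$, and the integer point
$p\coloneqq\sigma\bigl(q-\sum_{x\in T}x\bigr)$ satisfies
\[
\|p-o\|\le120d^2\gamma\le\alpha/8.
\]
By Claim~\ref{cl:reserve}(iii), $p\in S$ and $\sigma g(p)>0$. Suppose that
$p\notin\{t_1,\ldots,t_m\}$. Then $p\notin T$ if $\sigma=1$, and $p\in T$ if
$\sigma=-1$. Adding or removing $p$ accordingly gives a set of $k$ points with
sum~$q$.

It remains to avoid $p\in\{t_1,\ldots,t_m\}$. This can only happen when $g$ has sign
$\sigma$ on $\Gamma$, and in that case $p+t_1+\dots+t_m$ does not depend on the
chosen points. Fix $t_1,\ldots,t_{m-1}$. Each of the conditions $t_m=t_j$ and
$p=t_j$ for $j<m$, and the condition $p=t_m$, excludes at most one value of $t_m$.
At most $2m-1<2d$ values are excluded, so a valid choice exists. Thus
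$v\in\Sums(S)$, a contradiction. This proves Lemma~\ref{lem:slab}.

\section{The structure theorem}\label{sec:structure}

Define
\[
\eps\coloneqq\frac1{10d},\qquad C\coloneqq\frac{d+2}{\eps},\qquad
N\coloneqq\frac{8W}{\eps^2},\qquad M\coloneqq CN.
\]
Here $C$ and $N$ are integers, $N$ is even, and $M=\Oh(d^{14})$. For a residue
$r\in[M]_0^d$, let
\[
S_r\coloneqq S\cap(r+M\ZZ^d),\qquad
\Lambda_r\coloneqq\{(kr+Mz,\,k)\mid k\in\ZZ,\ z\in\ZZ^d\}.
\]
Thus $\Lambda_r$ is the lattice generated by the vectors $\hat x$ with
$x\equiv r\pmod M$.

\begin{theorem}\label{thm:structure}
For every lattice-convex set $S\subseteq\ZZ^d$, we have
\[
\Sums(S)=\sum_{r\in[M]_0^d}\bigl(\Zon(S_r)\cap\Lambda_r\bigr),
\]
where the right-hand side is a Minkowski sum.
\end{theorem}

The inclusion $\subseteq$ is immediate. We prove the converse by induction on the
dimension of $S$, slicing along the function $w$ from Lemma~\ref{lem:slab}. A class
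may carry a tiny amount of fractional weight outside its main slice. We will move
that weight to a single point of the slice, which belongs to the class only
modulo~$N$. The induction hypothesis has to allow for such points.

Let $K=\conv(S)$, let $0\le i\le d$, and put $\theta_i\coloneqq3i\eps\le0.3$. An
\emph{$i$-relaxation} over $S$ consists of a vector $\beta\in[0,1]^S$ and, for some
of the residues $r$, an \emph{extra term} $(y_r,\eta_r)$. Here $y_r\in S$,
$y_r\equiv r\pmod N$, and $\eta_r$ is a nonzero real. For the other residues we put
$\eta_r\coloneqq0$. We require the following.
\begin{enumerate}
\item[(R1)] For every $r$, at most $d+1$ points $x\in S_r$ have fractional
$\beta_x$, and $\sum_{x\in S_r}\beta_x\hat x+\eta_r\hat y_r\in\Lambda_r$.
\item[(R2)] $\sum_r|\eta_r|\le i\eps^2$.
\item[(R3)] For every extra term $(y_r,\eta_r)$ and every
$x\in S\cap(\theta_iy_r+(1-\theta_i)K)$, we have $\beta_x\le\theta_i$ if $\eta_r>0$,
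and $\beta_x\ge1-\theta_i$ if $\eta_r<0$.
\end{enumerate}
The \emph{value} of the relaxation is $\val(\beta)+\sum_r\eta_r\hat y_r$. Choosing a
vertex solution in every class shows that each vector on the right-hand side of
Theorem~\ref{thm:structure} is the value of a $0$-relaxation. So it suffices to
prove the following.

\begin{lemma}\label{lem:induction}
Let $S\subseteq\ZZ^d$ be nonempty and lattice-convex, and suppose that
$i+\dim K\le d$. Then the value $v$ of any $i$-relaxation over $S$ belongs to
$\Sums(S)$.
\end{lemma}

We use induction on $\dim K$. Obtain $\lambda$ from $\beta$ by adding $\eta_r$ to
the coordinate $y_r$ for each extra term. By (R2), we have
$|\lambda_x-\beta_x|\le\eps/10$ for all $x$. By (R3) applied to $x=y_r$, we have
$\beta_{y_r}\le0.3$ if $\eta_r>0$ and $\beta_{y_r}\ge0.7$ if $\eta_r<0$. Hence
$\lambda\in[0,1]^S$, and $v=\val(\lambda)\in\Zon(S)\cap\ZZ^{d+1}$.

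Suppose that $v\notin\Sums(S)$, and take $c$ and $w$ from Lemma~\ref{lem:slab}. That
lemma rules out $\dim K=0$, which settles the base case and shows that $i\le d-1$.
Choose $y_0\in K$ with $|c(y_0)|\le\frac12$, and put $\omega\coloneqq w-w(y_0)$. By
Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:omega}
|\omega|\le W\ \text{ on }B_c,\qquad
|\omega(x)|\le2W\max(1,|c(x)|)\ \text{ for }x\in K.
\end{equation}

For each $r$, choose an integer $h_r\equiv w(r)\pmod N$ with $|h_r-w(y_0)|\le N/2$.
The \emph{terms} of class $r$ are the pairs $(x,\beta_x)$ for $x\in S_r$, together
with its extra term, if any. A term of class $r$ located at $x$ is \emph{stray} if
$w(x)\ne h_r$. In that case $|w(x)-h_r|\ge N$. So $\omega(x)$ has the same sign as
$w(x)-h_r$, and by~\eqref{eq:omega},
\begin{equation}\label{eq:stray}
|\omega(x)|\ge\frac{|w(x)-h_r|}2\ge\frac N2,\qquad
|c(x)|\ge\frac{|w(x)-h_r|}{4W}\ge\frac2{\eps^2}.
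\end{equation}
The \emph{deviation} of a stray term $(x,\beta_x)$ is $\beta_x$ if $c(x)>0$, and
$\beta_x-1$ if $c(x)<0$. The deviation of a stray extra term is $\eta_r$. We denote
the location and the deviation of a stray term $j$ by $x_j$ and $s_j$.

\begin{claim}\label{cl:balance}
Every nonzero $s_j$ has the sign of $c(x_j)$, and $\sum_j|s_j|\le\eps^2/2$, where
$j$ ranges over all stray terms. Moreover, for every $r$, the stray terms of class
$r$ satisfy $\sum_js_j(w(x_j)-h_r)=0$.
\end{claim}

\begin{claimproof}
Let $x$ be the location of a stray term, and suppose $c(x)>0$. As $c$ is cheap,
\eqref{eq:stray} gives $\lambda_x\le\eps^2/2$. So no negative extra term is located
at $x$. Hence the deviations of the stray terms at $x$ are nonnegative and add up to
at most $\lambda_x$. Symmetrically, if $c(x)<0$, they are nonpositive and their
absolute values add up to at most $1-\lambda_x$. Thus
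$\sum_j|s_j|\,|c(x_j)|\le1$ by~\eqref{eq:slack}.

By~\eqref{eq:stray}, this gives $\sum_j|s_j|\le\eps^2/2$. It also shows that the sum
in the last assertion has absolute value at most $4W<N$. The linear function
$(z,k)\mapsto w(z)-h_rk$ maps $\Lambda_r$ into $N\ZZ$. Applying it to the vector in
(R1) shows that this sum is a multiple of $N$. So it is zero.
\end{claimproof}

Call a class \emph{active} if it has a stray term with nonzero deviation. Note that
our setting is invariant under complementation, which replaces $\beta$, $\eta_r$,
and $c$ by $\mathbf 1-\beta$, $-\eta_r$, and $-c$.

\begin{claim}\label{cl:signs}
Suppose that some class is active. After complementing if necessary, the following
hold.
\begin{enumerate}
\item[(i)] Every stray term $j$ has $c(x_j)>0$.
\item[(ii)] For every stray term $j$ and every $f\in K$, we have
$c(f)\ge-\eps^2c(x_j)$.
\item[(iii)] Every active class $r$ has $\eta_r\ge0$.
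\end{enumerate}
\end{claim}

\begin{claimproof}
We start with an observation. If $f,x\in K$ and $c(f)\le0\le c(x)$, then the segment
between them meets $B_c$. By~\eqref{eq:omega}, the values $\omega(f)$ and
$\omega(x)$ cannot both exceed $W$, and cannot both be less than $-W$.

By Claim~\ref{cl:balance}, an active class has stray terms at points $x,x'$ with
$c(x)\omega(x)>0>c(x')\omega(x')$. If $c(x)$ and $c(x')$ had opposite signs, then
$\omega(x)$ and $\omega(x')$ would have equal signs, contrary to the observation
and~\eqref{eq:stray}. So we may assume that $c(x),c(x')>0$. Then $\omega(x)\ge N/2$
and $\omega(x')\le-N/2$. The observation now gives
\[
|\omega(f)|\le W\qquad\text{for all }f\in K\text{ with }c(f)\le0.
\]
Together with~\eqref{eq:stray}, this proves~(i).

For (ii), we may assume $c(f)<0$. Let $p=(1-\tau)f+\tau x_j$ be the point of the
segment with $c(p)=0$. Then $W\ge|\omega(p)|\ge\tau N/2-W$, so $\tau\le\eps^2/2$.
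Hence $-c(f)=\frac\tau{1-\tau}c(x_j)\le\eps^2c(x_j)$.

For (iii), suppose that $\eta_r<0$, and let $j$ be a stray term of class $r$. Since
$x_j\equiv y_r\pmod N$ and $N$ is even, the point $p\coloneqq\frac12(x_j+y_r)$
belongs to $S$. By (R3), we have $\beta_p\ge0.7$, so $\lambda_p>\frac12$. By (ii)
and~\eqref{eq:stray}, we have $c(p)\ge\frac12(1-\eps^2)c(x_j)>2$. This contradicts
the cheapness of $c$.
\end{claimproof}

We now modify each active class $r$, so that all its fractional weight lies on the
hyperplane $w=h_r$. By Claim~\ref{cl:signs}(i), the weight of every stray term equals
its deviation. Let $y_*$ be the weighted barycenter of the stray terms of class $r$.
Claim~\ref{cl:balance} gives $w(y_*)=h_r$.

Take the stray terms of the class together with its extra term, if it has one that
is not stray. All these terms have nonnegative weights. Let $\eta$ be their total
weight and $y$ their barycenter. Then $w(y)=h_r$ and
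$0<\eta\le(i+\frac12)\eps^2\le\eps/10$. Let $F$ be the set of points $f\in S_r$ with
$w(f)=h_r$ and $0<\beta_f<1$. By (R1), we have $|F|\le d+1$ and
\[
u\coloneqq\eta\hat y+\sum_{f\in F}\beta_f\hat f\in\Lambda_r.
\]
In particular, $\kappa\coloneqq\deg u$ is a positive integer. The point $y$ need not
be integral, so we replace it by a nearby point of $S$.

\begin{claim}\label{cl:pivot}
There are a point $y'\in S$ and numbers $0<\eta'\le\eta/(1-\eps)$ and
$\beta'_f\in[0,\beta_f]$ for $f\in F$ such that
\[
u=\eta'\hat y'+\sum_{f\in F}\beta'_f\hat f.
\]
Moreover, $y'\equiv r\pmod N$, $w(y')=h_r$, $y'\in(1-\eps)y+\eps K$, and
$\beta'_f\ge\beta_f-\eps$ for all $f\in F$.
\end{claim}

\begin{claimproof}
Let $t\coloneqq\lceil(1-\eps)C/\eta\rceil$. Then $t\ge C$ and
$(1-\eps)C\le t\eta\le(1-\eps)C+1$. As $\eps C=d+2$, we get
\[
\sum_{f\in F}\lfloor t\beta_f\rfloor\ge t\kappa-t\eta-(d+1)\ge t\kappa-C\ge0.
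\]
So there are integers $0\le n_f\le t\beta_f$ with $\sum_fn_f=t\kappa-C$. The vector
$tu-\sum_fn_f\hat f$ belongs to $\Lambda_r$ and has degree $C$. Therefore it equals
$(Cr+Mz,C)=C\hat y'$ for some $z\in\ZZ^d$ and $y'\coloneqq r+Nz$. Also,
\[
\hat y'=\frac{t\eta}C\,\hat y+\sum_{f\in F}\frac{t\beta_f-n_f}C\,\hat f.
\]
Comparing degrees shows that this is a convex combination, and the coefficient of
$\hat y$ is at least $1-\eps$. Hence $y'\in K\cap\ZZ^d=S$, $w(y')=h_r$, and
$y'\in(1-\eps)y+\eps K$. Put $\eta'\coloneqq C/t\le\eta/(1-\eps)$ and
$\beta'_f\coloneqq n_f/t$. Then $\beta_f-\beta'_f\le C/t\le\eps$.
\end{claimproof}

In each active class, set $\beta'_x\coloneqq0$ for all stray terms $(x,\beta_x)$, use
the values $\beta'_f$ from Claim~\ref{cl:pivot} on $F$, and make $(y',\eta')$ the
extra term in place of the old one. Leave all remaining data unchanged. Then
\begin{equation}\label{eq:change}
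\beta_x-\eps\le\beta'_x\le\beta_x\qquad\text{for all }x\in S.
\end{equation}

\begin{claim}\label{cl:next}
The new data form an $(i+1)$-relaxation over $S$ with value $v$.
\end{claim}

\begin{claimproof}
The total of every class is unchanged, and no coordinate becomes fractional. So the
value is $v$, and (R1) holds. The absolute weights of the new extra terms add up to
at most $(i+\frac12)\eps^2/(1-\eps)\le(i+1)\eps^2$, which gives (R2).

For a class that is not active, (R3) follows from~\eqref{eq:change}, because the set
$\theta y_r+(1-\theta)K$ shrinks as $\theta$ grows. Now let $r$ be active, and let
$p\in S\cap(\theta_{i+1}y'+(1-\theta_{i+1})K)$. By Claim~\ref{cl:pivot}, $p$ is a
convex combination of $y$ and a point of $K$, in which $y$ has coefficient at least
$\theta_{i+1}(1-\eps)\ge\theta_i+2\eps$. Recall that $y$ either equals $y_*$ or is a
convex combination of $y_*$ and the old point $y_r$, with $\eta_r>0$. So one of two
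cases occurs.
\begin{itemize}
\item We have $\eta_r>0$ and $p\in\theta_iy_r+(1-\theta_i)K$. Then
$\beta'_p\le\beta_p\le\theta_i$ by the old condition (R3).
\item We have $p\in\eps y_*+(1-\eps)K$. Averaging~\eqref{eq:stray} and
Claim~\ref{cl:signs}(ii) over the stray terms of class $r$ gives
$c(y_*)\ge2/\eps^2$, and $c\ge-\eps^2c(y_*)$ on $K$. Hence
$c(p)\ge(\eps-\eps^2)c(y_*)\ge1/\eps$. As $c$ is cheap, $\lambda_p\le\eps$, and so
$\beta'_p\le\beta_p\le2\eps$.
\end{itemize}
In both cases $\beta'_p\le\theta_{i+1}$.
\end{claimproof}

In the new relaxation, for every class $r$, the extra term and all points with
fractional weight lie on the hyperplane $w=h_r$. For active classes this holds by
construction, and for the others by definition.

For each integer $h$, let $S^h\coloneqq\{x\in S\mid w(x)=h\}$, and restrict the new
relaxation to the terms located in $S^h$. The total of class $r$ in $S^h$ belongs to
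$\Lambda_r$. Indeed, for $h\ne h_r$ all its weights are integers, and for $h=h_r$ we
subtract the totals of the other slices from the vector in (R1). Conditions (R2) and
(R3) are inherited, since $\conv(S^h)\subseteq K$. So every nonempty $S^h$ carries
an $(i+1)$-relaxation, and the values of these relaxations add up to $v$.

Each $S^h$ is lattice-convex. Its dimension is smaller than $\dim K$, because $w$ is
nonconstant on $K$. By induction, the value for $S^h$ belongs to $\Sums(S^h)$. The
slices are disjoint, so $v\in\Sums(S)$, a contradiction. This proves
Lemma~\ref{lem:induction} and Theorem~\ref{thm:structure}.

\section{Algorithm}\label{sec:algorithm}

We now derive Theorem~\ref{thm:main}. With Theorem~\ref{thm:structure} in hand, we
can follow the scheme of~\cite{KK26} and solve an integer program through a
separation oracle. Our oracle uses counting.

Let $L\coloneqq\enc(\PP,\QQ)$, and compute an integer $R\le2^{L^{\Oh(1)}}$ with
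$\PP\subseteq[-R,R]^d$. The set $S\coloneqq\PP\cap\ZZ^d$ is lattice-convex. For
$r\in[M]_0^d$, let
\[
X_r\coloneqq\{x\in\ZZ^d\mid r+Mx\in\PP\}\subseteq[-R-1,R+1]^d.
\]
The linear map $(z,k)\mapsto(kr+Mz,k)$ sends $\ZZ^{d+1}$ bijectively onto
$\Lambda_r$, and $\Zon(X_r)$ onto $\Zon(S_r)$. By Theorem~\ref{thm:structure}, the
input is a \textsc{Yes}-instance if and only if the system
\begin{equation}\label{eq:ilp}
(z_r,k_r)\in\Zon(X_r)\quad\text{for all }r\in[M]_0^d,\qquad
\sum_r(k_rr+Mz_r)\in\QQ
\end{equation}
has an integer solution. It has $D\coloneqq(d+1)M^d=2^{\Oh(d\log d)}$ variables.

\begin{claim}\label{cl:oracle}
Given a counting oracle in dimension at most $d+1$, one can maximize a rational
linear function $c$ over $\Zon(X_r)$ in polynomial time.
\end{claim}

\begin{claimproof}
The maximum is attained at $\sum_{x\in Y}\hat x$, where
$Y\coloneqq\{x\in X_r\mid c(x)\ge0\}$. The set $Y$ consists of the integer points of
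an explicit bounded polytope, so one query gives $|Y|$. For each coordinate $j$, one
more query gives
\[
\bigl|\{(x,t)\in Y\times\ZZ\mid-R-1\le t\le x(j)-1\}\bigr|
=\sum_{x\in Y}x(j)+(R+1)|Y|.\qedhere
\]
\end{claimproof}

The vertices of $\Zon(X_r)$ are integer vectors of encoding length $L^{\Oh(1)}$.
Hence $\Zon(X_r)$ is described by inequalities of encoding length $L^{\Oh(1)}$ each.
By Claim~\ref{cl:oracle} and (A2), we obtain a strong separation oracle for it, and
thus for the bounded polytope~\eqref{eq:ilp}. By (A3), we can decide whether
\eqref{eq:ilp} has an integer solution in time
\[
2^{D^{\Oh(1)}}\cdot L^{\Oh(1)}=2^{2^{\Oh(d\log d)}}\cdot L^{\Oh(1)},
\]
using counting queries whose lengths obey the same bound. Answering them by (A1)
gives total time $2^{2^{\Oh(d\log d)}}\cdot L^{\Oh(d\log d)}$. This proves
Theorem~\ref{thm:main}.

\subparagraph*{Accessing a solution.}
Within the same time bound we can test membership in a fixed solution $T$. Binary
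search on~\eqref{eq:ilp} finds the lexicographically smallest $v=(q,k)\in\Sums(S)$
with $q\in\QQ$. Split the integer points of the box $[-R,R]^d$ into two halves along
a longest side. This splits $S$ into lattice-convex sets $S'$ and $S''$. Using one
copy of the variables of~\eqref{eq:ilp} for each of them, find the lexicographically
smallest $v'\in\Sums(S')$ with $v-v'\in\Sums(S'')$.

Continuing recursively in both halves defines a set $T$ with
$\sum_{x\in T}\hat x=v$: a point $x$ belongs to $T$ if the box $\{x\}$ receives the
target $\hat x$. To test one point, it suffices to follow a single branch of this
recursion, which has depth $\Oh(d\log(R+1))$.

\appendix

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) We use the polytope of~\cite{KLMPS24} unchanged. Let $a_1,\ldots,a_n\le t$ be the
positive integers of an instance of \SubsetSum with target $t\le2^{\Oh(n)}$. Unless
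the ETH fails, such instances cannot be solved in time
$2^{o(n)}$~\cite[Theorem~2]{KLMPS24}.

Let $e\coloneqq\lceil\log_2(n+1)\rceil+1$. For $i\in[2^e]_0$, let
$\chi_i\in\{0,1\}^e$ be the binary expansion of $i$. Put
$p_i\coloneqq(\chi_i,a_i)$ if $1\le i\le n$, and $p_i\coloneqq(\chi_i,0)$ otherwise.
By~\cite[Claim~1]{KLMPS24}, one can construct in polynomial time a bounded polytope
$\PP\subseteq\RR^{e+1}$ whose integer points are exactly the $p_i$.

Suppose that $\sum_{i\in J}a_i=t$. Since $2^e\ge2n+2$, the points $p_i$ and
$p_{2^e-1-i}$ for $i\in J$ are distinct, and they add up to $(|J|,\ldots,|J|,t)$.
Conversely, any set of points $p_i$ whose last coordinates add up to $t$ yields a
solution of the \SubsetSum instance. So it suffices to try the $n$ targets
$(m,\ldots,m,t)$ for $1\le m\le n$. As $e=\Oh(\log n)$, an algorithm as in~(a) would
do this in time $n\cdot(n^{\Oh(1)})^{n^{o(1)}}\le2^{o(n)}$.

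(b) Let $\PP=\{x\mid Ax\le b\}\subseteq[-R,R]^d$. Choose a positive integer $H$ such
that $Ax-b\le H\mathbf 1$ for all $x\in[-R,R]^d$. Let $\PP'\subseteq\RR^{d+2}$
consist of the points $(x,s,1)$ with
\[
x\in[-R,R]^d,\qquad0\le s\le1,\qquad Ax\le b+(1-s)H\mathbf 1,\qquad
-Ax\le b+sH\mathbf 1.
\]
The integer points of $\PP'$ are exactly $(x,1,1)$ and $(-x,0,1)$ for
$x\in\PP\cap\ZZ^d$. If $|\PP\cap\ZZ^d|\ge k$, then taking both points for $k$
different $x$ gives the sum $(\mathbf 0,k,2k)$. Conversely, a set with this sum
contains $k$ distinct points of the form $(x,1,1)$. Binary search over
$0\le k\le(2R+1)^d$ therefore determines $|\PP\cap\ZZ^d|$.
\end{proof}

\end{document}
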